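# The Exact Length of Asymptotic Expansions for Stochastic Programs with Linear Recourse

Claude

*Autonomous unpublished manuscript*

**Summary:** Vogel (1988) expanded the distribution of the empirical solution of a smooth stochastic program in powers of $n^{-1/2}$. We determine how far this extends to two-stage linear programs with $p$ free first-stage variables and $m\ge p$ second-stage equations. The dual feasible set is assumed bounded and full-dimensional, and the right-hand side has a positive Schwartz density. For almost every admissible cost vector only finitely many terms of the expansion are valid. If the recourse matrix and the second-stage costs are rational, then for almost every technology matrix and cost vector their number, counting the normal term, is exactly $m-p+1$, and these terms are valid in total variation. Under an additional nondegeneracy condition, and for a dense $G_\delta$ set of cost vectors, the same barrier holds for polynomials of bounded degree whose coefficients depend on the sample size.

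**AMS Subject Classification:** Primary: 90C15; Secondary: 62E20, 11J83

**Key words:** stochastic programming, linear recourse, empirical distribution, asymptotic expansion, lower bound.

## 1. Introduction

We study how accurately an asymptotic expansion can describe the solution of a recourse problem whose distribution is estimated from a sample. The original problem is

$$(P)\qquad \min_{x\in R^p}Ef(x,Z),\qquad f(x,z)=c\cdot x+h(z-Tx),$$

where $h(w)=\min\{q\cdot y\mid Wy=w,\ y\ge0\}$. With independent copies $Z_1,\dots,Z_n$ of $Z$, the approximate problem is

$$(P_n)\qquad \min_{x\in R^p}\frac1n\sum_{i=1}^nf(x,Z_i).$$

The following assumptions are in force throughout.

**(A 1)** $D=\{v\in R^m\mid W^\top v\le q\}$ is bounded and has interior points. Thus $h(w)=\max_{v\in D}v\cdot w$.

**(A 2)** $T$ is an $m\times p$ matrix of rank $p\ge1$, and $c$ belongs to $\mathcal C=\operatorname{int}(T^\top D)$.

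**(A 3)** $Z$ has a positive density $\vartheta$ in the Schwartz class, for instance a normal density.

Both objectives are then coercive. We shall see that $(P)$ has a unique solution $x_0=x_0(c)$. For $c$ outside countably many hyperplanes, every $(P_n)$ has a unique solution $x_n=x_n(c)$.

We say that $(E_k)$ holds if there are polynomials $Q_j$ and a centred normal density $\varphi$, all independent of $n$, such that

$$(E_k)\qquad P\{\sqrt n(x_n-x_0)\in M\}=\int_M\Big[1+\sum_{j=1}^{k-1}n^{-j/2}Q_j(y)\Big]\varphi(y)\,dy+o(n^{-(k-1)/2})$$

uniformly over convex Borel sets $M$. This is the conclusion of Theorem 4 of VOGEL [13]. There $k$ may be arbitrarily large, provided that $f(\cdot,z)$ is sufficiently smooth and its derivatives satisfy moment and absolute continuity conditions. In our problem $Ef(\cdot,Z)$ is infinitely differentiable, but $f(\cdot,z)$ is piecewise linear and its gradient takes finitely many values.

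DUPAČOVÁ and WETS [6] obtained limit laws under weak differentiability assumptions. General bounds for nonlinear statistics, such as those of CAI, YANG and ZHANG [3], concern the normal term only. REISS [11] expanded the law of a sample quantile, with coefficients depending on $n$. For $L_1$ and quantile regression, the normal approximation was refined by HALL and WELSH [7], DE ANGELIS, HALL and YOUNG [4], and PORTNOY [10].

The closest result is due to DOLGOPYAT and FERNANDO [5]. They showed that sums of real random variables with $d+1$ atoms never have an Edgeworth expansion of order $d$, and have one of order $d-1$ for almost all parameters; see also BOBKOV [1]. For $p=1$ the event $\{x_n\le x\}$ is a tail event of such a sum, and the phenomenon described below is essentially theirs. For $p>1$ this reduction is not available in general. We know of no earlier result on the number of valid terms for recourse problems.

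In Section 2 we prove that, for every $W,q,T$ and almost every $c$, $(E_k)$ fails from an explicit $k$ on. We then prove a matching expansion in total variation. For rational $W,q$ and almost all $(T,c)$ the two results give

$$(E_k)\ \text{holds}\iff k\le m-p+1 .$$

For quantiles the corresponding failure is repaired by letting the coefficients depend on $n$. Section 3 gives conditions under which this repair is impossible when $m>p$.

Our formula for the density of $x_n$ is modelled on that of KOENKER and BASSETT [9] for regression quantiles, which is combined with local expansions in [10]. The estimation of resonant frequencies for almost all parameters follows the approach of [1] and [5].

## 2. Fixed Coefficients

Let $V$ be the vertex set of $D$, fix $v_0\in V$, and put $\Delta=V-V$. Let $\Lambda$ be the additive group generated by $\Delta$, let $d$ be its rank, and put

$$r=d-p+1 .$$

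We have $m\le d\le|V|-1$. If $W$ and $q$ are rational, then $\Lambda$ is a lattice and $d=m$.

**Theorem 1:** *For almost every $c\in\mathcal C$, $(E_k)$ fails for all $k\ge r+1$, even if $M$ is restricted to half-spaces.*

We need some notation. The letters $C,\gamma$ denote positive constants that may change from line to line. For a face $F$ of $D$, let $\operatorname{lin}F$ be the span of $F-F$. The cone $N(F)=\{w\mid\partial h(w)=F\}$ is open in $(\operatorname{lin}F)^\perp$. Integrating with respect to Lebesgue measure on that subspace, put

$$\rho_F(x)=\int_{N(F)}\vartheta(w+Tx)\,dw .$$

These functions are smooth and positive.

Under $P_x$, let $S_n$ be a sum of $n$ independent random vertices, each equal to $v$ with probability $\rho_v(x)$. Denote the mean and covariance matrix of one summand by $\nu(x)$ and $\Sigma(x)$. The latter is positive definite. Put

$$\mu=T^\top\nu,\qquad G=-\nu',\qquad H=T^\top G .$$

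The objective of $(P)$ has gradient $c-\mu(x)$ and Hessian $H(x)$. For $y\ne0$, the second derivative of $h$ in the direction $Ty$ is a nonzero nonnegative measure, by (A 1). Integrating $\vartheta(\cdot+Tx)$ against it gives $y\cdot H(x)y>0$. Hence $x_0:\mathcal C\to R^p$ is the smooth inverse of $\mu$, and $x_0'=-H^{-1}$. Matrices without an argument are evaluated at $x_0(c)$.

Let $\mathcal L$ be the finite set of unit normals to hyperplanes spanned by vectors of $T^\top\Delta$. For $p=1$ it is $\{\pm1\}$. An *$n$-wall* is a hyperplane

$$\{c\mid n\lambda\cdot c=\lambda\cdot T^\top\ell\},\qquad\lambda\in\mathcal L,\quad \ell\text{ a sum of }n\text{ vertices}.$$

The $n$-walls cut $\mathcal C$ into open *chambers*. We call $c$ *regular* if it lies on no $n$-wall for any $n$.

**Lemma 1:** *Write $F_i(x)=\partial h(Z_i-Tx)$.*

*(a) Suppose that $x$ solves $(P_n)$ and $T^\top\sum_i\operatorname{lin}F_i(x)\ne R^p$. Then some $\lambda\in\mathcal L$ satisfies $n\lambda\cdot c=\lambda\cdot T^\top\sum_iv_i$ for every choice of vertices $v_i\in F_i(x)$. If $(P_n)$ has several solutions, one of them is of this kind.*

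*(b) For each sample, the solution is unique and independent of $c$ on each chamber.*

*(c) Almost surely, for all $x$, the map $(g_i)\mapsto T^\top\sum_ig_i$ is injective on $\prod_i\operatorname{lin}F_i(x)$. In particular, at most $p$ of the $F_i(x)$ are not vertices.*

**Proof.** A point $x$ is a solution if and only if

$$nc\in T^\top\big(F_1(x)+\dots+F_n(x)\big).\tag{1}$$

A proper subspace spanned by vectors of $T^\top\Delta$ is orthogonal to some $\lambda\in\mathcal L$. This gives the first assertion of (a). If $x\pm y$ are distinct solutions, every summand of the objective is affine between them. Hence $Ty\perp\operatorname{lin}F_i(x)$ for all $i$, which gives the second assertion.

By (a) the solution is unique on a chamber, and therefore continuous in $c$. It is the projection of one of the finitely many vertices of the epigraph of $\sum_ih(Z_i-T\,\cdot)$. This proves (b).

For each tuple of faces violating (c), fix $g_i\in\operatorname{lin}F_i$, not all zero, with $T^\top\sum g_i=0$. If the tuple occurs at some $x$, then $g_i\cdot(Z_i-Tx)=0$ for all $i$. So $\sum g_i\cdot Z_i=0$, an event of probability zero. ■

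**Proof of Theorem 1.** It suffices to treat $k=r+1$. We shall show that $x_n(c)$ has too few jumps to follow the smooth function $x_0(c)$ with the required accuracy.

*Step 1: elimination of the polynomials.* Fix a unit vector $u$ with $\lambda\cdot u\ne0$ for all $\lambda\in\mathcal L$. For regular $c$, let $m_n(c)$ be the average of the quantile function of $u\cdot x_n(c)$ over $[\frac14,\frac34]$.

Suppose that $(E_{r+1})$ holds at $c$ for half-spaces. The distribution function of $\sqrt n\,u\cdot(x_n-x_0)$ is then $\Psi(t,n^{-1/2})+o(n^{-r/2})$ uniformly in $t$, where $\Psi$ is smooth and $\Psi(\cdot,0)$ is a normal distribution function. Apply the implicit function theorem to $\Psi(t,\varepsilon)=\theta$, uniformly for $\theta\in[\frac14,\frac34]$. This yields numbers $\beta_j(c)$ with

$$m_n(c)=u\cdot x_0(c)+\sum_{j=1}^{r+1}\beta_j(c)n^{-j/2}+o(n^{-(r+1)/2}).$$

Choose $\alpha_0,\dots,\alpha_{r+1}$ with $\sum_l\alpha_l=1$ and $\sum_l\alpha_l2^{-lj}=0$ for $1\le j\le r+1$. Then

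$$\sum_l\alpha_l\,m_{4^ln}(c)=u\cdot x_0(c)+o(n^{-(r+1)/2}).\tag{2}$$

The regular $c$ satisfying (2) form a Borel set. By Fubini's theorem it suffices to show that this set meets each compact segment $\{c(s)=c_0+su\mid s\in I\}\subset\mathcal C$ in a set of length zero.

Let $I'$ be a compact interval with $I\subset\operatorname{int}I'$ and $c(I')\subset\mathcal C$. Put

$$X_n(s)=u\cdot x_n(c(s)),\qquad\xi(s)=u\cdot x_0(c(s)),\qquad m_n(s)=m_n(c(s)).$$

By Lemma 1(b), $X_n$ is a step function. Adding the optimality inequalities at two values of $s$ shows that it is nonincreasing. Moreover, $\xi'=-u\cdot H^{-1}u\le-\gamma_0<0$ on $I'$.

*Step 2: location of the jumps.* Order $V$, and let $v(w)$ be the first vertex in $\partial h(w)$. Let $n_v(x)$ count the indices $i$ with $v(Z_i-Tx)=v$. Each set $\{w\mid v(w)=v\}$ is a finite intersection of open or closed half-spaces, so its translates form a Vapnik–Chervonenkis class. The maximal inequality for such classes [12, Theorems 2.6.7 and 2.14.1] gives

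$$E\sup_{x,v}|n_v(x)-n\rho_v(x)|\le C\sqrt n .$$

Fix $K\ge1$. Let $\Omega_n$ be the event that this supremum is at most $K\sqrt n$ and that the assertion of Lemma 1(c) holds. Then $P(\Omega_n^c)\le C/K$. In the rest of this proof the constants do not depend on $K$, and $n$ is large.

On $\Omega_n$, let $x$ solve $(P_n)$ for $c(s)$, $s\in I'$. By (1) and Lemma 1(c), $|\mu(x)-c(s)|\le CK/\sqrt n$. Since $x=x_0(\mu(x))$, it follows that

$$|x-x_0(c(s))|\le CK/\sqrt n,\qquad|n_v(x)-n\rho_v(x_0(c(s)))|\le CK\sqrt n.\tag{3}$$

If $X_n$ jumps at $s$, the solution is not unique there. By Lemma 1(a), some solution $x$ and some $\lambda\in\mathcal L$ satisfy

$$n\lambda\cdot\big(c(s)-T^\top v_0\big)=\sum_vn_v(x)\,\lambda\cdot T^\top(v-v_0).\tag{4}$$

Cover $I'$ by $O(\sqrt n)$ intervals of length $n^{-1/2}$. For $s$ in one of them, (3) confines $(n_v(x))_v$ to a deterministic cube of side $CK\sqrt n$.

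The group $\lambda\cdot T^\top\Lambda$ has rank at most $r$, because $\lambda\cdot T^\top$ annihilates $p-1$ independent elements of $\Lambda$. Expressing the right side of (4) in a basis of this group, we see that it takes at most $C(K\sqrt n)^r$ values on the cube. Each value determines $s$, since $\lambda\cdot u\neq0$. Thus, on $\Omega_n$, all jumps lie in a deterministic set $J_n$ with

$$\#J_n\le CK^rn^{(r+1)/2}.$$

*Step 3: the contradiction.* Let $\bar X_n$ be $X_n$ truncated at $\pm B$, where $B=1+\max_{I'}|\xi|$. Take $K$ so large that $P(\Omega_n^c)<\frac14$. By (3), truncation does not change $m_n$. Monotonicity gives, for small $\sigma>0$,

$$0\le m_n(s)-m_n(s+\sigma)\le2E\big[\bar X_n(s)-\bar X_n(s+\sigma)\big].$$

If $[s,s+\sigma]$ misses $J_n$, the bracket vanishes on $\Omega_n$. For every sample its integral over $s\in I$ is at most $2B\sigma$. By Markov's inequality,

$$\operatorname{meas}\{s\in I\mid m_n(s)-m_n(s+\sigma)>\varepsilon\sigma\}\le CK^rn^{(r+1)/2}\sigma+\frac{C}{K\varepsilon}.\tag{5}$$

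Suppose that (2) holds on a subset of $I$ of positive measure. By Egorov's theorem it holds uniformly on a set $I_0$ of positive measure. Put

$$\varepsilon=\frac{\gamma_0}{2\sum_l|\alpha_l|},\qquad\sigma=\kappa n^{-(r+1)/2}.$$

Choose first $K$ large and then $\kappa>0$ small, so that the sets (5) for the sample sizes $n,4n,\dots,4^{r+1}n$ have total measure less than $\frac12\operatorname{meas}I_0$. The measure of $I_0\cap(I_0-\sigma)$ tends to that of $I_0$. So for large $n$ some $s$ outside these sets has $s,s+\sigma\in I_0$. Now (2) gives

$$\gamma_0\sigma\le\xi(s)-\xi(s+\sigma)\le\tfrac12\gamma_0\sigma+o(\sigma),$$

which is impossible. ■

Next we show that the bound of Theorem 1 is attained. From now on $\varphi$ is the centred normal density with covariance matrix $H^{-1}T^\top\Sigma TH^{-1}$.

**Theorem 2:** *Let $W$ and $q$ be rational, so that $r=m-p+1$. For almost every $T$ there are polynomials $Q_1,\dots,Q_{r-1}$, with coefficients smooth in $c$, such that*

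$$P\{\sqrt n(x_n-x_0)\in M\}=\int_M\Big[1+\sum_{j=1}^{r-1}n^{-j/2}Q_j\Big]\varphi\,dy+O\big(n^{-r/2}(\log n)^{m+2p+3}\big),$$

*uniformly over all Borel sets $M$ and all regular $c$ in a compact subset of $\mathcal C$.*

Together with Theorem 1 this gives the result announced in the introduction.

**Corollary:** *For rational $W,q$, almost every $T$ and almost every $c\in\mathcal C$, $(E_k)$ holds if and only if $k\le m-p+1$.*

The proof of Theorem 2 requires two lemmas. A *type* is a tuple $\tau=(F_1,\dots,F_j)$ of faces, with positive dimensions adding up to $p$, such that

$$\Pi_\tau=T^\top(F_1+\dots+F_j)$$

is $p$-dimensional. Then $\Pi_\tau$ is affinely isomorphic to $F_1\times\dots\times F_j$. For $j=p$ it is a parallelepiped.

**Lemma 2:** *If $n\ge p$ and $c$ lies on no $n$-wall, then $x_n$ has the density*

$$p_n(x)=\sum_\tau\binom nj\,w_\tau(x)\,P_x\{nc-T^\top S_{n-j}\in\Pi_\tau\}.\tag{6}$$

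*Here $w_\tau$ is a positive constant multiple of $\prod_i\rho_{F_i}$, independent of $n$ and $c$, and $\int w_\tau\le1$.*

**Proof.** By Lemma 1(a) and (c), the faces $F_i(x_n)$ that are not vertices almost surely form a type. There are $\binom nj$ choices for their indices; take $1,\dots,j$.

The substitution $Z_i=z_i+Tx$, with $x\in R^p$ and $z_i\in(\operatorname{lin}F_i)^\perp$, is a linear bijection onto $R^{mj}$. Integration over $z_i\in N(F_i)$ produces $w_\tau(x)$, the constant being the Jacobian. In particular, $\int w_\tau$ is a probability.

Given $Z_1,\dots,Z_j$, the other faces $F_i(x)$ are independent vertices with probabilities $\rho_v(x)$. By (1), $x$ is the solution exactly when the event in (6) occurs. ■

Put $\eta=n^{-1/2}\log n$, and let $\langle\cdot\rangle$ denote the distance to the nearest integer.

**Lemma 3:** *Almost every $T$ has the following properties.*

*(a) Let $e_1,\dots,e_p\in\Delta$ be such that the $T^\top e_i$ form a basis. For $a\in\mathbb Z^p$ define $t_a$ by $t_a\cdot T^\top e_i=a_i$. Then, for all $A,B>0$,*

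$$\sum_a\prod_{i=1}^p(1+|a_i|)^{-1}=O\big(\eta^{m-p}(\log n)^{p+2}\big),$$

*where the sum runs over all $a$ with $0<|a|\le n^A$ and $\max_{e\in\Delta}\langle t_a\cdot T^\top e\rangle\le B\eta$.*

*(b) If $W,q$ are rational, there is an $A$ such that, for large $n$, each chamber contains a point at distance at least $n^{-A}$ from all $n$-walls.*

**Proof.** (a) Complete $e_1,\dots,e_p$ to a basis $e_1,\dots,e_m$ of $R^m$ within $\Delta$. Split the matrix with rows $e_i^\top T$ into its first $p$ rows $A_1$ and its remaining rows $A_2$. With $\Theta=A_2A_1^{-1}$ we have $(t_a\cdot T^\top e_i)_{i>p}=\Theta a$. As $(A_1,\Theta)$ are smooth coordinates for $T$, it suffices to consider almost every $\Theta$.

Keep only the conditions belonging to $e_{p+1},\dots,e_m$. If $\Theta$ is uniform on a unit cube and $a\ne0$, then $\Theta a$ is uniform modulo $\mathbb Z^{m-p}$. For $2^l\le n<2^{l+1}$, the sums are dominated by the one with the largest range and the largest tolerance. Its expectation is $O\big((l2^{-l/2})^{m-p}l^p\big)$. It exceeds $l^2$ times this bound with probability $O(l^{-2})$. The Borel–Cantelli lemma, applied for integers $A,B$, proves (a).

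(b) The facets of $T^\top D$ lie on $n$-walls, so every vertex of a chamber is the intersection of $p$ walls. Rescale each $\lambda$ to the vector of minors of the $p-1$ vectors that define it. By Cramer's rule, the distance of a chamber vertex from a wall is comparable to $|R(T)|/n$. Here $R$ is an integer polynomial of bounded degree with coefficients $O(n)$.

For a nonzero integer polynomial of degree at most $b$, the set $\{|R|\le\varepsilon\}$ has measure at most $C\varepsilon^{1/b}$ in a fixed cube, by the multivariate Remez inequality [2]. The number of polynomials in question is bounded by a power of $n$. By the Borel–Cantelli lemma there is therefore an $A$ such that, for almost every $T$ and large $n$, each of these distances is zero or at least $(p+1)n^{-A}$. The barycentre of $p+1$ affinely independent vertices of the chamber has the required property. ■

**Proof of Theorem 2.** We call a quantity *negligible* if it decays faster than every power of $n$.

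*Step 1: reductions.* Move $c$ the fraction $n^{-r-1}$ of the way towards the point given by Lemma 3(b). This leaves $x_n$ unchanged. By smoothness in $c$, it changes the expansion constructed below, including its centring, by $O(n^{-r-1/2})$ in $L^1$. So we may assume that $c$ has distance at least $n^{-A}$ from all $n$-walls, with a fixed $A\ge r+1$.

If $|x-x_0|\ge\eta$, convexity and $H>0$ give $|\mu(x)-c|\ge\gamma\eta$. By Hoeffding's inequality [8], the probabilities in (6) are then at most $C\exp(-\gamma\log^2n)$. Since $\int w_\tau\le1$, these $x$ carry negligible mass. It remains to consider $x=x_0+y/\sqrt n$ with $|y|\le\log n$.

Write $\hat g(t)=\int g(z)e^{2\pi it\cdot z}dz$ and $\psi_x(t)=\sum_v\rho_v(x)e^{2\pi it\cdot T^\top v}$. Let $\chi$ be a smooth probability density supported in the unit ball.

Each facet of $\Pi_\tau$ has its normal in $\mathcal L$ and contains the image of a sum of $j$ vertices. Hence $nc-T^\top S_{n-j}$ has distance at least $n^{1-A}$ from $\partial\Pi_\tau$. Smoothing the indicator at scale $n^{-A}$ therefore causes no error:

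$$P_x\{nc-T^\top S_{n-j}\in\Pi_\tau\}=\int\hat1_{\Pi_\tau}(t)\,\hat\chi(n^{-A}t)\,e^{-2\pi int\cdot c}\,\psi_x(t)^{n-j}\,dt.\tag{7}$$

The range $|t|>n^{A+1}$ is negligible because $\hat\chi$ decays rapidly. Expanding $|\psi_x|^2$ gives

$$|\psi_x(t)|\le\exp\big(-\gamma\langle t\cdot T^\top e\rangle^2\big),\qquad e\in\Delta .$$

Fix a large constant $C_0$. Up to a negligible error, only the ball $|t|\le C_0\eta$ and the resonant set

$$\mathcal R=\{t\mid C_0\eta<|t|\le n^{A+1},\ \langle t\cdot T^\top e\rangle\le\eta\ \text{ for all }e\in\Delta\}$$

contribute to (7).

*Step 2: the resonant set.* We first verify the standard estimate

$$|\hat1_{\Pi_\tau}(t)|\le C\sum_{(e_1,\dots,e_p)}\prod_{i=1}^p\big(1+|t\cdot T^\top e_i|\big)^{-1},\tag{8}$$

where the sum runs over the tuples of Lemma 3(a).

The transform is a constant times a product of integrals over the faces $F_i$. Triangulate these faces without new vertices. The integral over a simplex with vertices $u_0,\dots,u_l$ is a constant times the divided difference of $e^{2\pi is}$ at the points $s_\alpha=t\cdot T^\top u_\alpha$. We claim that it is at most

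$$C\sum_{\text{trees}}\ \prod_{\text{edges }\alpha\beta}(1+|s_\alpha-s_\beta|)^{-1},$$

summed over the spanning trees on $\{0,\dots,l\}$. If the points have diameter at most 1, this follows from boundedness. Otherwise apply the recursion for divided differences to the two extreme points, use induction, and add the edge joining them. The edges of a spanning tree form a basis of $\operatorname{lin}F_i$, so (8) follows.

Fix a tuple in (8). For $t\in\mathcal R$, the vector $s=(t\cdot T^\top e_i)_i$ is within $\eta$ of some $a\in\mathbb Z^p$ in each coordinate. We have $a\ne0$ because $C_0$ is large. Since $|t-t_a|\le C\eta$, the vector $a$ occurs in the sum of Lemma 3(a), with $A+2$ in place of $A$ and a suitable $B$. Each $a$ accounts for volume $O(\eta^p)$. Thus

$$\int_{\mathcal R}|\hat1_{\Pi_\tau}|\,dt=O\big(\eta^m(\log n)^{p+2}\big).$$

For $j=p$ we gain a further factor $\eta$. Indeed, taking for $e_i$ the edge vectors of $F_1,\dots,F_p$, we have

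$$|\hat1_{\Pi_\tau}(t)|=C\prod_i\Big|\frac{\sin\pi s_i}{\pi s_i}\Big|\le C\eta\prod_i(1+|a_i|)^{-1},$$

because at least one $a_i$ is nonzero.

In the density $n^{-p/2}p_n(x_0+y/\sqrt n)$, the integral (7) is multiplied by $O(n^{j-p/2})$. The total contribution of $\mathcal R$ is therefore

$$O\big(n^{p/2}(\eta+n^{-1})\,\eta^m(\log n)^{p+2}\big)=O\big(n^{-r/2}(\log n)^{m+p+3}\big).\tag{9}$$

*Step 3: the central ball.* Here $\hat\chi(n^{-A}t)=1+O(n^{-A})$. The smooth function $\log\psi_x(t)-2\pi it\cdot c$ vanishes together with its first derivatives at $(x,t)=(x_0,0)$. Its quadratic part there is

$$-2\pi i\,t\cdot H(x-x_0)-2\pi^2\,t\cdot T^\top\Sigma Tt .$$

The remaining factor $n^{-j}\binom njw_\tau(x)\hat1_{\Pi_\tau}(t)\psi_x(t)^{-j}$ is smooth in $(1/n,x,t)$.

Substitute $t=s/\sqrt n$, which leaves the prefactor $n^{j-p}$, and apply Taylor's formula. The contribution of the ball to the rescaled density is

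$$\int_{|s|\le C_0\log n}e^{-2\pi is\cdot Hy-2\pi^2s\cdot T^\top\Sigma Ts}\sum_{l=0}^rn^{-l/2}R_l(s,y)\,ds+O\big(n^{-(r+1)/2}(\log n)^C\big).$$

The $R_l$ are polynomials with coefficients smooth in $c$, and $R_0$ is constant. Extending the integral to $R^p$ causes a negligible error and gives $\sum_{l=0}^rn^{-l/2}Q_l(y)\varphi(y)$, with polynomials $Q_l$ and constant $Q_0$.

Finally, integrate this remainder and (9) over $|y|\le\log n$, and absorb the term $l=r$ into the error. Comparison of total masses gives $Q_0=1$. ■

**Remarks:** 1. Rationality was used only in Lemma 3(b). For arbitrary $W,q$ the number of $n$-walls is polynomial in $n$, so almost every $c$ eventually has distance at least $n^{-A}$ from them. Hence, for almost all $(T,c)$, the largest valid $k$ lies between $m-p+1$ and $d-p+1$.

2. The proof of Theorem 1 uses $r$ only as a bound for the ranks of the groups $\lambda\cdot T^\top\Lambda$. If $W$, $q$ and $T$ are all rational, these ranks equal 1, and already $(E_2)$ fails for almost every $c$. Thus for $m>p$ Theorem 2 does not hold for every $T$.

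3. If $Z$ is normal and only its mean is estimated, by the sample mean, then the objective is smooth in the parameter. Theorem 5 of [13] gives expansions of every order in that case. The two estimation schemes of [13] therefore behave differently for recourse problems.

## 3. Coefficients Depending on the Sample Size

We now allow an arbitrary polynomial of bounded degree for each $n$ and $c$. Fix an integer $b\ge0$. For $c$ off the $n$-walls put

$$\delta_n(c)=\inf_{\deg R\le b}\ \sup_{M\text{ convex}}\Big|P\{\sqrt n(x_n-x_0)\in M\}-\int_MR\varphi\,dy\Big| .$$

Let $U$ be the open set of those $c\in\mathcal C$ for which

$$\operatorname{range}G\ne\operatorname{range}(\Sigma T).\tag{10}$$

Both ranges have dimension $p$, so (10) requires $m>p$.

**Theorem 3:** *Assume the following.*

**(A 3.1)** *$W$ and $q$ are rational, so that $r=m-p+1$.*

**(A 3.2)** *$T^\top$ is injective on every $p$-dimensional subspace of $R^m$ spanned by rational vectors.*

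*Then, for every $b$ and every nonempty open $U'\subset U$,*

$$\liminf_{n\to\infty}\ n^{r/2}\sup_{c\in U'\text{ regular}}\delta_n(c)>0 .$$

*Moreover, $\limsup_nn^{r/2}\delta_n(c)>0$ for all $c$ in a dense $G_\delta$ subset of $U$.*

Condition (A 3.2) excludes only countably many proper algebraic sets, so it holds for almost every $T$. The following example shows that (10) is satisfied in a standard model, and that it cannot be omitted.

**Example:** Consider simple recourse with $D=[0,1]^m$, so that $h(w)=\sum_iw_i^+$. Let $m>p$, and let $T$ satisfy (A 3.2). Its rows $T_i$ are then nonzero, and $T_i\ne\pm T_l$ for $i\ne l$.

First let $Z$ have independent standard normal components, with distribution function $\Phi$. Then

$$\Sigma^{-1}G=\operatorname{diag}\big(\kappa(T_ix_0)\big)\,T,\qquad\kappa=\frac{\Phi'}{\Phi(1-\Phi)} .$$

The function $\kappa$ is analytic, and $\kappa(w)\sim|w|$ at infinity. So the diagonal entries are distinct for an open dense set of $x_0$. At such points the only invariant subspaces of the diagonal matrix are coordinate subspaces, and $\operatorname{range}T$ is not one of them. Hence $U$ is dense in $\mathcal C$.

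Now let the components be independent and standard logistic. Then

$$\rho_v(x)=e^{-v\cdot Tx-a(x)},\qquad a(x)=\sum_i\log(1+e^{-T_ix})=Eh(Z-Tx).$$

Here $G=\Sigma T$, so $U$ is empty and $\varphi$ has covariance matrix $H^{-1}$. By (6), $p_n$ is a mixture of probability densities proportional to

$$w_\tau(x)\,e^{z\cdot x+ja(x)}\,e^{-nEf(x,Z)},\qquad z\in\Pi_\tau .$$

Laplace's method applies uniformly in $z$. It gives $\delta_n(c)=O(n^{-k/2})$ whenever $b\ge3(k-1)$.

**Proof of Theorem 3.** We compute the change in the density when $c$ crosses a single wall, and show that it is not a polynomial multiple of $\varphi$.

*Step 1: choice of the wall.* Choose $p$ linearly independent edge vectors of $D$, and let $L$ be the span of the first $p-1$. Let $\lambda\in\mathcal L$ be orthogonal to $T^\top L$. By (A 3.2),

$$g\in\Lambda,\quad\lambda\cdot T^\top g=0\quad\Longrightarrow\quad g\in L.\tag{11}$$

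Fix $c_0\in U$ and $\zeta\in\ker T^\top$. Choose $\ell_n\in nv_0+\Lambda$ with

$$\ell_n=n\nu(x_0(c_0))+\sqrt n\,\zeta+O(1).$$

Then choose $c_n$ with $n\lambda\cdot c_n=\lambda\cdot T^\top\ell_n$ and $|nc_n-T^\top\ell_n|\le1$. We can do this so that $c_n$ avoids the countably many hyperplanes $n\lambda'\cdot c=\lambda'\cdot T^\top\ell$ with $\lambda'\in\mathcal L\setminus\{\pm\lambda\}$ and $\ell\in nv_0+\Lambda$. We have $c_n=c_0+O(1/n)$.

Let $p_n^\pm$ be the densities (6) at $c_n\pm\varepsilon\lambda$, for sufficiently small $\varepsilon>0$.

*Step 2: the jump.* Put $\pi_n(\ell,x)=P_x\{S_n=\ell\}$. Let $\phi_\Sigma$ be the centred normal density on $R^m$ with covariance matrix $\Sigma$, and let $\det\Lambda$ be the covolume of $\Lambda$. For fixed $g\in\Lambda$ we have $\pi_n=O(n^{-m/2})$ and

$$\pi_n(\ell,x)-\pi_n(\ell-g,x)=\frac{\det\Lambda}{n^{(m+1)/2}}\Big[g\cdot\nabla\phi_{\Sigma(x)}\Big(\frac{\ell-n\nu(x)}{\sqrt n}\Big)+o(1)\Big],\tag{12}$$

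uniformly in $\ell\in nv_0+\Lambda$ and locally uniformly in $x$. This local limit theorem follows by Fourier inversion on the torus dual to $\Lambda$. On a fundamental domain centred at the origin, the characteristic function of one summand is bounded by $e^{-\gamma|t|^2}$, and taking the difference contributes the factor $1-e^{2\pi it\cdot g}$. After the substitution $t=s/\sqrt n$, dominated convergence applies.

Write each probability in (6) as a sum over the values $\ell$ of $S_{n-j}$. A term can differ between $p_n^+$ and $p_n^-$ only if $nc_n-T^\top\ell\in\partial\Pi_\tau$. By the choice of $c_n$, this point then lies in the relative interior of a facet orthogonal to $\lambda$.

Let $T^\top u$ be a vertex of that facet, where $u$ is a sum of $j$ vertices of $D$. By (11), $\ell_n-\ell-u\in\Lambda\cap L$. The image of this vector under $T^\top$ is bounded, and $T^\top$ is injective on $L$. Hence $\ell=\ell_n+O(1)$, and only boundedly many terms occur. In particular, the types with $j<p$ contribute $O(n^{p-1-m/2})$ to $p_n^+-p_n^-$.

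Now let $j=p$, and suppose that $\Pi_\tau$ has facets orthogonal to $\lambda$. At least one such type exists, by the choice of $L$. By (11), $p-1$ of its edge vectors lie in $L$. They generate a subgroup of some finite index $i_\tau\ge1$ in $\Lambda\cap L$. Orient the remaining edge vector $g_\tau$ so that $\lambda\cdot T^\top g_\tau>0$.

The facet on which $\lambda$ is minimal is a fundamental domain for the image of that subgroup. So it contains $nc_n-T^\top\ell$ for exactly $i_\tau$ values of $\ell$. When $c$ crosses the wall in the direction $\lambda$, each of these points enters $\Pi_\tau$. At the same time the point belonging to $\ell-g_\tau$ leaves through the opposite facet.

Applying (12) to these pairs, we obtain, uniformly for $|y|\le1$,

$$n^{-p/2}(p_n^+-p_n^-)\Big(x_0(c_n)+\frac y{\sqrt n}\Big)=n^{-r/2}\big[J_\zeta(y)+o(1)\big],\tag{13}$$

where

$$J_\zeta(y)=\bar g\cdot\nabla\phi_\Sigma(\zeta+Gy),\qquad\bar g=\frac{\det\Lambda}{p!}\sum_\tau i_\tau\,w_\tau(x_0)\,g_\tau .$$

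All quantities here are evaluated at $c_0$, and the sum runs over the types just considered. Since $\lambda\cdot T^\top\bar g>0$, we have $\bar g\ne0$.

*Step 3: the shape of the jump.* We have

$$J_\zeta(y)=-\big(\bar g\cdot\Sigma^{-1}(\zeta+Gy)\big)\,\phi_\Sigma(\zeta+Gy).$$

Since $T^\top G=H$ is invertible, $R^m=\ker T^\top\oplus\operatorname{range}G$. So for some $\zeta\in\ker T^\top$ with $|\zeta|\le1$ the affine factor is not identically zero.

The quadratic forms in the exponents of $\phi_\Sigma(\zeta+Gy)$ and $\varphi(y)$ differ, up to the factor $-\frac12$, by

$$G^\top\Sigma^{-1}G-G^\top T(T^\top\Sigma T)^{-1}T^\top G=(\Sigma^{-1/2}G)^\top(I-\operatorname{pr})(\Sigma^{-1/2}G).$$

Here $\operatorname{pr}$ is the orthogonal projection onto the range of $\Sigma^{1/2}T$. This matrix is nonzero precisely under (10). Thus $J_\zeta/\varphi$ is a nonzero affine function times the exponential of a nonconstant polynomial. It does not agree with a polynomial on any ball. Therefore

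$$\gamma_*(c_0)=\max_{\zeta\in\ker T^\top,\,|\zeta|\le1}\ \inf_{\deg R\le b}\ \sup_{M\subset\{|y|\le1\}\text{ convex}}\Big|\int_M(J_\zeta-R\varphi)\,dy\Big|>0,$$

because the supremum defines a norm on continuous functions on the unit ball, and finite-dimensional subspaces are closed.

*Step 4: conclusion.* In the infima defining $\gamma_*$ and $\delta_n$, the coefficients of $R$ may be restricted to a bounded set, locally uniformly in $c$. Hence $\gamma_*$ is continuous. Likewise $\delta_n$ is continuous on each chamber and has one-sided limits $\delta_n^\pm$ at $c_n$, which are computed from $p_n^\pm$ with the centring and the normal density belonging to $c_n$.

Take a maximizing $\zeta$. The triangle inequality and (13) give

$$\delta_n^++\delta_n^-\ge n^{-r/2}\big(\gamma_*(c_0)-o(1)\big).$$

So the open set

$$U_n=\{c\in U\text{ off the }n\text{-walls}\mid n^{r/2}\delta_n(c)>\gamma_*(c)/3\}$$

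meets any given neighbourhood of $c_0$ for all large $n$. Since regular vectors are dense, this proves the first assertion.

As $c_0$ was arbitrary, every set $\bigcup_{n\ge n_0}U_n$ is open and dense in $U$. By Baire's theorem, their intersection with the regular vectors is a dense $G_\delta$ subset of $U$. On this set $\limsup_n n^{r/2}\delta_n(c)\ge\gamma_*(c)/3>0$. ■
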